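# Lossless on-line compression and the expanding property of predictive complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-to-one mappings of binary sequences of length $n$ which determine the $i$-th output bit from the first $i$ input bits. Vyugin and V'yugin derived the expanding property of predictive complexity from a mapping of this kind. It compresses the sequences with exactly $k\le n/2$ changes into a complete subtree, where they have density $\Omega(4^{-k})$. We ask how far such compression can go. Every set of $N$ sequences can be compressed into a subtree of height at most $\log_\varphi N$, where $\varphi$ is the golden ratio, and we find the worst case exactly. For the sequences with exactly $k$ changes, the best density is $\Theta(\min\{1,(|n-2k|+1)/\sqrt n\})$, uniformly in $n$ and $k$. These results strengthen the expanding property. We also prove a conservation law for symmetric bounded mixable loss functions. If an on-line algorithm of Kolmogorov complexity $O(\log n)$ is one-to-one on all length-$n$ sequences of predictive complexity at most $k$, then it increases their predictive complexity by at most $O(\log^2 n)$.

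## 1 Introduction

A forecaster reads a binary sequence from left to right, predicts each bit before seeing it, and pays for errors according to a loss function. Vovk's predictive complexity $KG(x)$ (see [12]) is, up to an additive constant, a lower bound on the total loss of every computable forecaster on $x$. For the logarithmic loss it is a variant of Kolmogorov complexity, so computation cannot essentially increase it.

Vyugin and V'yugin [13] discovered that bounded loss functions, such as the square loss, behave differently. Let $C_{n,k}$ be the set of sequences of length $n$ which change their value exactly $k\le n/2$ times. Its elements have predictive complexity $O(k)$. Theorem 1 of [13] transforms at least half of them into sequences of complexity $\Omega(k\log(n/k))$.

The main part of that proof is a compression procedure of an unusual type. The encoder reads one bit and writes one bit at each step. It writes zeros during the first $n-m$ steps, it stops when the input ends, and its output must determine its input. Thus during the last $m$ steps it has to report everything it has kept back, together with the bits that are still arriving. Denote by $h(A)$ the least $m$ for which a set $A$ can be encoded in this way. Clearly $h(A)\ge\log\#A$. The procedure of [13] gives

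$$h(C_{n,k})\le\Big\lceil\log\binom nk\Big\rceil+2k .$$

In this paper we ask what the on-line restriction really costs. We know of no earlier study of $h(A)$ beyond the bound above.

Section 3 answers the question for the worst set of a given size and for the sets $C_{n,k}$. Theorem 1 shows that $h(A)\le\log_\varphi\#A\approx1.44\log\#A$, and that the exact thresholds are the Fibonacci numbers. The main result, Theorem 2, determines $h(C_{n,k})$ up to an absolute additive constant. The term $2k$ can be replaced by a constant whenever $|n-2k|\ge\sqrt n$. Closer to $k=n/2$ a real loss appears. In particular, the set $C_{n,n/2}$ can be compressed by only one bit, although its density is of order $1/\sqrt n$.

Section 4 returns to predictive complexity. Theorem 3 extends the lower bound in the expanding property to arbitrary sets. For symmetric loss functions it also replaces the factors $b/20$ and $b/2$ of [13] by $b$, the minimax loss of one step. Theorem 4 shows, again for symmetric loss functions, that a simple algorithm cannot essentially expand if it is one-to-one on *all* sequences of complexity at most $k$.

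Without the on-line restriction, $\lceil\log\#A\rceil$ bits suffice by enumerative coding [5]. In the compression of streams studied in [2], it is the decoder which works on-line. The closest problem to ours is coding with feedback, or the Rényi–Ulam liar game [3,10] (see [4,6] for covering and list-decoding versions). In the language of Section 3, a feedback code is a special packing of copies of a Hamming ball. From that theory we borrow the method of assigning weights and dividing them almost equally. Feedback codes do not themselves yield Theorem 2, since they carry at most two messages once the fraction of errors exceeds $1/3$ [3]. We get past this obstacle by combining weights with André's reflection, which also resembles Knuth's balancing by prefix complementation [8]. Fibonacci recurrences occur in different search problems in [1,3].

## 2 Predictive complexity

Let $\Xi_n=\{0,1\}^n$ and $\Xi=\bigcup_n\Xi_n$. We write $l(x)$ for the length of $x$ and $x^i$ for its prefix of length $i$. The set $\Xi_n(z)$ of extensions of $z$ in $\Xi_n$ is a complete subtree of height $n-l(z)$. Logarithms are binary, and $K$ is prefix Kolmogorov complexity. We assume $n\ge2$.

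We use the loss functions of [13]. A function $\lambda(\sigma,p)\ge0$, where $\sigma\in\{0,1\}$ and $p\in[0,1]$, is assumed to be bounded and computable, with

$$\lambda(0,0)=\lambda(1,1)=0,\qquad\lambda(0,1)=\lambda(1,0)=a,\qquad b=\min_p\max_\sigma\lambda(\sigma,p)>0 .$$

The minimum is attained at a computable point $\hat p$. The function is also $\eta$-mixable for some $\eta>0$. With $\beta=e^{-\eta}$, this means that for any predictions $p_i$ and weights $q_i\ge0$ of sum at most 1, some $p$ satisfies $\beta^{\lambda(\sigma,p)}\ge\sum_iq_i\beta^{\lambda(\sigma,p_i)}$ for both $\sigma$. We call $\lambda$ *symmetric* if $\lambda(0,p)=\lambda(1,1-p)$. The square loss is symmetric and has $b=1/4$.

A *measure of predictive complexity* is a function $L:\Xi\to[0,\infty]$, semicomputable from above and equal to 0 on the empty sequence, such that for every $x$ there is a $p$ with

$$L(x\sigma)\ge L(x)+\lambda(\sigma,p),\qquad\sigma=0,1. \tag{1}$$

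By [13, Proposition 1] there is a measure $KG$ such that

$$KG(x)\le L(x)+O(K(L)+1) \tag{2}$$

for every measure $L$, where $K(L)$ is the complexity of a program enumerating $L$. By (1), $KG$ does not decrease when a sequence is extended.

We need two standard estimates. The first part of the next proposition is the counting argument of [13, Proposition 2].

**Proposition 1.** *For all $u\in\Xi$, $m\ge0$ and $t\ge0$,*

$$\#\{z\in\Xi_m: KG(uz)\le KG(u)+bt\}\le\sum_{i\le t}\binom mi. \tag{3}$$

*If $\lambda$ is symmetric, then also*

$$\sum_{z\in\Xi_m}\beta^{KG(uz)}\le2^m\beta^{bm}. \tag{4}$$

*Proof.* By (1), at each vertex of the binary tree we can mark one outgoing edge along which $KG$ grows by at least $b$. A sequence counted in (3) passes through at most $t$ marked edges, and their positions determine it.

For a symmetric loss, mixing $p$ and $1-p$ with equal weights gives $\beta^{\lambda(0,p)}+\beta^{\lambda(1,p)}\le2\beta^b$. Now (4) follows from (1) by induction on $m$. □

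**Proposition 2.** *If $l(uz)\le n$, then $KG(uz)\le KG(u)+O(K(z|u)+\log n)$.*

*Proof.* Let $q$ be a shortest program computing $z$ from $u$. Put $L(x)=KG(x)$ for $l(x)\le l(u)$. Put $L(vz')=KG(v)$ if $l(v)=l(u)$ and $z'$ is a prefix of the output of $q$ on $v$. Put $L=\infty$ elsewhere.

From length $l(u)$ on, at most one extension $x\sigma$ of $x$ has a finite value, and the prediction $p=\sigma$ satisfies (1). So $L$ is a measure of predictive complexity, and (2) applies. □

## 3 On-line compression

Let $A\subseteq\Xi_n$ be nonempty. A mapping $\Phi:A\to\Xi_n$ is *on-line* if $\Phi(y)^i$ depends only on $y^i$, for every $i$. This is condition (15) of [13]. The mapping is *lossless* if it is one-to-one. Define

$$h(A)=\min\{m:\text{there is a lossless on-line mapping }A\to\Xi_n(0^{n-m})\}.$$

Given the list of elements of $A$, an optimal mapping can be found by exhaustive search.

A *tree* of height $m$ is a set $T\subseteq\Xi_m$, possibly empty. Its elements are *leaves*. For $m\ge1$ its *children* are the trees $T_\sigma=\{z:\sigma z\in T\}$, $\sigma=0,1$.

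A *forest* $\mathcal F$ is a finite family of trees of the same height, with repetitions allowed. The family of all their children is the *derived forest* $\mathcal F'$. The result of $r$ derivations is $\mathcal F^{(r)}$. Derivation preserves the total number of leaves.

A forest of height $m$ is *packable* if its trees have lossless on-line mappings into $\Xi_m$ with pairwise disjoint images. A single tree is always packable. Removing trees or leaves preserves packability, and empty trees do not affect it.

**Proposition 3.** *A forest of height 0 is packable if and only if it has at most one leaf. A forest $\mathcal F$ of positive height is packable if and only if $\mathcal F'$ can be divided into two packable forests, either of which may be empty. For $0\le r\le n$, we have $h(A)\le n-r$ if and only if $A^{(r)}$ is packable.*

*Proof.* The first statement is obvious. In a packing of $\mathcal F$, the first output bit is constant on each child. Divide the children according to this bit. Deleting the first input bit and the first output bit gives packings of the two parts, and this operation can be reversed. The last statement is obtained in the same way by deleting the first $r$ bits. □

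In particular, if $\mathcal F'$ is packable then so is $\mathcal F$. If $\mathcal F$ is packable, then $\mathcal F^{(t)}$ can be divided into $2^t$ packable forests.

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$.

**Theorem 1.** *If $A\subseteq\Xi_n$ and $\#A<F_{m+3}$, then $h(A)\le m$. In particular,*

$$h(A)\le\log_\varphi\#A. \tag{5}$$

*For all $n>m\ge0$ there is a set $A\subseteq\Xi_n$ with $\#A=F_{m+3}$ and $h(A)=m+1$.*

*Proof.* By Proposition 3, for the first statement it suffices to pack every forest $\mathcal F$ of height $m$ with fewer than $F_{m+3}$ leaves. We use induction on $m$. The cases $m=0,1$ are immediate, so let $m\ge2$.

If there are fewer than $F_{m+1}$ leaves, then $\mathcal F'$ is packable by induction. Otherwise choose an inclusion-minimal subforest $\mathcal G$ of $\mathcal F'$ with at least $F_{m+1}$ leaves. Its complement in $\mathcal F'$ has fewer than $F_{m+2}$ leaves and is packable by induction.

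It remains to pack $\mathcal G$. This is trivial if $\mathcal G$ is a single tree. If not, divide it into two proper subforests $\mathcal G_1$ and $\mathcal G_2$. By minimality, each has fewer than $F_{m+1}$ leaves. Hence the forests $\mathcal G_1'$ and $\mathcal G_2'$, of height $m-2$, are packable, and so is $\mathcal G$.

Inequality (5) follows from $F_{m+3}\ge\varphi^{m+1}$ with $m=\lfloor\log_\varphi\#A\rfloor$.

For the last statement, let $X_m$ be the set of sequences in $\Xi_m$ without two adjacent ones. Let $Y_m\subseteq X_m$ consist of those which do not begin with 1. We claim that the forest $(X_m,Y_m)$ is not packable. For $m=0$ it has two leaves. For $m>0$ its nonempty children are $X_{m-1},Y_{m-1},X_{m-1}$. Any division puts two of them into the same part. Since $Y_{m-1}\subseteq X_{m-1}$, that part is not packable, by induction.

Now take $A=\{0^{n-m-1}z:z\in X_{m+1}\}$. It has $F_{m+3}$ elements, and the nonempty trees of $A^{(n-m)}$ are $X_m$ and $Y_m$. Therefore $h(A)=m+1$. □

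We turn to the sets $C_{n,k}$. As in [13], a *change* in $y$ is an index $i$ with $y_i\ne y_{i-1}$, where $y_0=0$. Thus $\#C_{n,k}=\binom nk$.

**Theorem 2.** *Uniformly in $n$ and $0\le k\le n$,*

$$h(C_{n,k})=\log\binom nk+\max\Big\{0,\ \log\frac{\sqrt n}{|n-2k|+1}\Big\}+O(1). \tag{6}$$

*For even $n\ge4$ we have $h(C_{n,n/2})=n-1$.*

*Proof.* The *excess* of a sequence is the number of its zeros minus the number of its ones. For $d\equiv m\pmod2$, let $T(m,d)$ be the tree of all sequences of length $m$ and excess $d$. It is empty if $|d|>m$, but we keep $d$ as its label and still call it the excess. The children of $T(m,d)$ are $T(m-1,d-1)$ and $T(m-1,d+1)$.

Replacing each $y_i$ by $y_i\oplus y_{i-1}$ maps $C_{n,k}$ onto $T(n,n-2k)$. Complementing all bits changes the sign of the excess. These bijections and their inverses are on-line. So we may assume $k\le n/2$ and study $T(n,d)$ with $d=n-2k$.

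The first lemma gives the obstacle to compression near $d=0$.

**Lemma 1.** *A packable forest of odd height $m$ contains at most two trees of excess $\pm1$.*

*Proof.* For $m=1$, three such trees have three leaves, which is too many. Let $m\ge3$. Three of the four grandchildren of a tree of excess $\pm1$ again have excess $\pm1$. So three such trees in $\mathcal F$ give nine in $\mathcal F^{(2)}$. If $\mathcal F$ were packable, these nine would lie in four packable forests. One of the four would contain three of them, contrary to the induction hypothesis. □

The second lemma uses the excess of the output to record which tree the input came from.

**Lemma 2.** *A forest $T(m,d_1),\dots,T(m,d_s)$ is packable if all $d_i\ge s-1$.*

*Proof.* We may assume that the trees are nonempty. Let $d_*=\min_id_i$. Choose distinct numbers $e_1,\dots,e_s$ among the $d_*+1$ numbers $d_*,d_*-2,\dots,-d_*$. Then $t_i=(d_i-e_i)/2$ is an integer between 0 and $d_i$.

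Every sequence in $T(m,d_i)$ has a prefix of excess $t_i$. Complement the shortest such prefix and keep the remaining bits. This mapping is on-line. It is lossless, because the complemented part is the shortest prefix of the output with excess $-t_i$. All its outputs have excess $e_i$, so the $s$ images are disjoint. □

Lemma 2 packs at most $m+1$ nonempty trees, whereas we may have to pack exponentially many. We shall divide a large forest almost equally at each step. When the excess of some tree becomes too small, we separate a small group of trees and finish it by Lemma 2. The point of the next lemma is that this separation causes no increase of weight.

Let $2\le D_0\le D_1\le\cdots$ be real numbers. Call a nonempty tree $T(m,e)$ *admissible* if $e\ge D_m-1$, and *safe* if $e\ge D_m$. The nonempty children of a safe tree are admissible.

**Lemma 3.** *Let $\delta_m\ge0$ and $\sum_{m\ge1}\delta_m\le1/2$. Give empty trees weight 0, and suppose that admissible trees have weights $w(T)\ge0$ with the following properties.*

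* *(i) If $T$ is safe and has height $m$, then $w(T_0)+w(T_1)\le2w(T)$ and $w(T_\sigma)\le w(T)+\delta_m$ for $\sigma=0,1$.*
* *(ii) If $T$ is admissible but not safe and has height $m$, then $w(T)\ge8/D_m$.*

*Then every forest of admissible trees of total weight at most $1/2$ is packable.*

*Proof.* Put $\Lambda_m=1-\sum_{i=1}^m\delta_i\ge1/2$. We prove by induction on $m$ that a forest $\mathcal F$ of admissible trees of height $m$ is packable if its weight is at most $\Lambda_m$. For $m=0$ there are no admissible trees.

*Case 1. All trees of $\mathcal F$ are safe.* For each $T$ in $\mathcal F$ put

$$t(T)=\max\{0,\ w(T_0)-w(T),\ w(T_1)-w(T)\}\le\delta_m .$$

By (i), one child weighs at most $w(T)+t(T)$ and the other at most $w(T)-t(T)$. Choose signs so that $|\sum_T\pm t(T)|\le\delta_m$. For this it is enough to take each sign opposite to that of the preceding partial sum.

Send the two children of each tree to different parts according to these signs. Each part has weight at most $\Lambda_m+\delta_m=\Lambda_{m-1}$, and is packable by induction.

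*Case 2. Some tree of $\mathcal F$ is not safe.* Put $\theta=4/D_m$ and $\Lambda=\Lambda_m$. A *position of age $i$* is a forest of trees $T(m-i,e)$, some of which are marked, satisfying three conditions:

* every tree has excess at least $D_m-1-i$;
* every unmarked tree is admissible and has weight less than $\theta$;
* the number $s$ of marked trees and the total weight $W$ of unmarked trees satisfy

$$s\ge2^i,\qquad(s+1)\theta+W\le\Lambda. \tag{7}$$

Marked trees may be empty. Unmarked trees are safe, by (ii) and $D_{m-i}\le D_m$.

Mark all trees of $\mathcal F$ of weight at least $\theta$. By (ii), one of them weighs at least $2\theta$. So $\mathcal F$ becomes a position of age 0.

In any position, (7) gives $i+1\le2^i\le D_m/4-1$. Also $m\ge D_m-1$, since $\mathcal F$ contains an admissible tree. Thus the age is bounded, and every position has positive height. We prove that all positions are packable by downward induction on the age.

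Take the derived forest of a position of age $i$. Mark both children of every marked tree. Among the other children, mark those of weight at least $\theta$ and discard the empty ones. By (i) and (7), the new parameters satisfy

$$s'\ge2s,\qquad(s'+1)\theta+W'\le(2s+1)\theta+2W\le2\Lambda-\theta. \tag{8}$$

We divide this forest into two parts $\mathcal P$ and $\mathcal Q$, putting all marked trees into $\mathcal P$.

If $(s'+1)\theta>\Lambda$, put nothing else into $\mathcal P$. By (8) it contains fewer than $2/\theta=D_m/2$ trees. Each has excess at least $D_m-2-i\ge3D_m/4$. So $\mathcal P$ is packable by Lemma 2.

If $(s'+1)\theta\le\Lambda$, add to $\mathcal P$ an inclusion-maximal family of unmarked trees of total weight at most $\Lambda-(s'+1)\theta$. Then $\mathcal P$ is a position of age $i+1$, and so is packable.

Suppose that the remaining part $\mathcal Q$ is nonempty. In both cases, $(s'+1)\theta$ plus the weight of the unmarked trees in $\mathcal P$ then exceeds $\Lambda-\theta$. By (8), the weight of $\mathcal Q$ is less than $\Lambda\le\Lambda_{m-i-1}$. Its trees are admissible, so it is packable by the induction on height. Proposition 3 completes the step. □

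Suitable weights are constructed in Section A, where we prove the following.

**Lemma 4.** *There are absolute constants $B\ge2$ and $M$ with the following property. Let $1\le k<n/2$, $\varepsilon=1-2k/n$ and*

$$D_m=B\varepsilon^{-1}(1+\varepsilon^2m)^{2/3}.$$

*Then there are $w$ and $\delta_m$ satisfying the assumptions of Lemma 3 such that, for every $m\le n$, the admissible trees of $T(n,n-2k)^{(n-m)}$ have total weight at most $3M2^{-m}\binom nk$.*

We can now prove (6). We shall use the consequence of Stirling's formula that, for any fixed $c$,

$$\log\#T(m,e)=m-\tfrac12\log m+O(1)\qquad\text{if }m\ge1,\ |e|\le\min\{m,c\sqrt m\}. \tag{9}$$

*The lower bound.* Counting gives $h(C_{n,k})\ge\log\binom nk$. This suffices when $(d+2)^2>n$, because the second term of (6) is then at most 1.

Otherwise put $n'=(d+2)^2\le n$ and $t=n'-1$. The height $n-t$ is odd. The trees of excess $\pm1$ in $T(n,d)^{(t)}$ correspond to the prefixes of length $t$ and excess $d\mp1$. Their number is $\#T(n',d)\ge3$.

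Suppose that $T(n,d)^{(r)}$ is packable. Then $r<t$ by Lemma 1, and $T(n,d)^{(t)}$ can be divided into $2^{t-r}$ packable forests. Applying Lemma 1 to each of them, we obtain

$$\#T(n',d)\le2^{n'-r}. \tag{10}$$

By (9), $r\le\log(d+1)+O(1)$. Hence $h(C_{n,k})\ge n-\log(d+1)-O(1)$, and a second use of (9) gives the lower bound in (6).

For $d=0$, inequality (10) reads $6\le2^{4-r}$, so $r\le1$. The value $r=1$ is attained, since the two children of $T(n,0)$ are disjoint sets. This proves the last assertion of the theorem.

*The upper bound.* Choose an absolute constant $R\ge1$ such that $x/3\ge B(1+x)^{2/3}$ for all $x\ge R$.

First let $d<\sqrt{2Rn}$. Put $r=\max\{0,\lfloor\log(d+1)\rfloor-1\}$. The forest $T(n,d)^{(r)}$ consists of $2^r$ trees of excess at least $d-r\ge2^r-1$. By Lemma 2,

$$h(C_{n,k})\le n-r\le n-\log(d+1)+2 .$$

Together with (9), this gives the required bound.

Now let $d\ge\sqrt{2Rn}$. The case $k=0$ is trivial, so assume $k\ge1$. Put $\varepsilon=d/n$ and

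$$m=\Big\lceil\log\binom nk\Big\rceil+c_0,\qquad c_0=\lceil\max\{4R,\log(6M)\}\rceil .$$

We may assume $m<n$. By Lemmas 3 and 4, the forest $T(n,d)^{(n-m)}$ is packable provided that all its nonempty trees are admissible. Their excesses are at least $m-2k$. So it remains to show that $m-2k\ge D_m$.

Let $H$ be the binary entropy. We use the inequalities $\binom nk\ge2^{nH(k/n)}/\sqrt{8k}$ [9, Chapter 10, Lemma 7] and $H(p)\ge4p(1-p)$ [11]. They give

$$\log\binom nk\ge2k+2\varepsilon k-\tfrac12\log(8k).$$

We have $\varepsilon k\ge\sqrt k/2$. This is clear if $\varepsilon\ge1/2$, and otherwise follows from $k>n/4$ and $\varepsilon\ge n^{-1/2}$. Also $\frac12\log(8k)\le\sqrt k/2+2$. Therefore $m\ge(2+\varepsilon)k$, and so

$$m-2k\ge\varepsilon m/3 .$$

If $\varepsilon\ge1/2$, then $\varepsilon^2m\ge c_0/4\ge R$. If $\varepsilon<1/2$, then $m\ge2k>n/2$, and $\varepsilon^2m\ge d^2/(2n)\ge R$. In both cases $\varepsilon m/3\ge D_m$ by the choice of $R$. Thus $h(C_{n,k})\le m$. □

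The constant in (6) produced by this proof is very large. We have not tried to optimize it.

## 4 Expanding property

Every $y\in C_{n,k}$ satisfies $KG(y)\le ak+O(1)$, since a forecaster can always predict the previous bit. After compression, most of these sequences are much harder to predict when $n/k$ is large. The next theorem follows the counting scheme of [13], using the mappings of Section 3.

**Theorem 3.** *(a) Every set $A\subseteq\Xi_n$ of $N$ elements has a lossless on-line mapping $\Phi$, computable from the list of its elements, such that*

$$KG(\Phi(y))>\frac b4\log N$$

*for all but at most $N^{0.97}$ elements $y\in A$.*

*(b) Let $\lambda$ be symmetric and $|n-2k|\ge\sqrt n$. There is a lossless on-line mapping $\Phi$ of $C_{n,k}$, computable from $n$ and $k$, such that for every $t\ge0$,*

$$KG(\Phi(y))\ge b\log\binom nk-t-O(1) \tag{11}$$

*for all but a fraction $e^{-\eta t}$ of the sequences $y\in C_{n,k}$. Moreover, $KG(\Phi(y))\le b\log\binom nk+O(\log n)$ for all $y\in C_{n,k}$. For the remaining values of $k$, the same holds with $O(\log n)$ in place of $O(1)$ in (11).*

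*Proof.* In both parts take an optimal mapping into a subtree $\Xi_n(0^{n-m})$.

(a) By (5), $m\le\log_\varphi N$. Put $t=\frac14\log N$. Since $\Phi$ is lossless, (3) bounds the number of exceptions by

$$\sum_{i\le t}\binom mi\le4^t(5/4)^m\le N^{1/2+\log_\varphi(5/4)}\le N^{0.97}.$$

(b) By (4), the mean of $\beta^{KG(\Phi(y))-bm}$ over $y\in C_{n,k}$ is at most $2^m/\binom nk$. By Theorem 2 this ratio is $O(1)$ when $|n-2k|\ge\sqrt n$, and is $O(\sqrt n)$ for every $k$. Markov's inequality and $m\ge\log\binom nk$ give the lower bounds.

For the upper bound, apply (2) to the strategy which predicts 0 during the first $n-m$ steps and $\hat p$ afterwards. □

The set $C_{n,k}$ contains only some of the sequences of predictive complexity $O(k)$. Can one algorithm perform a lossless expansion on the whole set

$$A_{n,k}=\{y\in\Xi_n:KG(y)\le k\}\,?$$

Theorem 3(a) supplies a mapping, but it needs the complete list of $A_{n,k}$, and this set can only be enumerated. The next theorem shows that the difficulty is essential.

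An *on-line algorithm* $\Phi$ is given by a partial computable function $f:\Xi\to\{0,1\}$. Its value

$$\Phi(y)=f(y^1)f(y^2)\dots f(y^{l(y)})$$

is defined when all these bits are defined. Let $K(\Phi)$ be the complexity of a program for $f$. The program may depend on $n$ and $k$.

**Theorem 4.** *Let $\lambda$ be symmetric. There is a constant $c$ with the following property. Let $k\ge0$ be an integer, let an on-line algorithm $\Phi$ be defined and lossless on $A_{n,k}$, and put $\nu=K(\Phi)+\log n$. Then*

$$|KG(\Phi(y))-KG(y)|\le c\,(K(\Phi)+1) \tag{12}$$

*for all $y\in\Xi_n$ with $KG(y)\le k-c\nu$, and*

$$KG(\Phi(y))\le KG(y)+c\,\nu\log n \tag{13}$$

*for all $y\in A_{n,k}$.*

*Proof.* Call $u$ *regular* if $\Phi(v0)$ and $\Phi(v1)$ are defined and distinct for every proper prefix $v$ of $u$.

**Lemma 5.** *There is a constant $c_1$ such that every $u$ with $l(u)\le n$ and $KG(u)\le k-c_1\nu$ is regular.*

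*Proof.* Let $v$ be a proper prefix of $u$. Start with the list $v0,v1$ and repeat the following step. Compute $\Phi$ on all members of the current list. Stop if the values are distinct or the members have length $n$. Otherwise take the first two members $x,x'$ with equal values, and replace the list by $x0,x1,x'0$.

Every sequence $x$ which appears in a list extends $v$. Given $v$, we can compute $x0^{n-l(x)}$ from $n$, $l(x)$, the program of $\Phi$ and the place of $x$ in its list. By Proposition 2, for a suitable $c_1$,

$$KG(x0^{n-l(x)})\le KG(v)+c_1\nu\le k .$$

So $x$ is a prefix of an element of $A_{n,k}$. Hence every computation of $\Phi$ made in this process halts. In particular, $\Phi(v0)$ and $\Phi(v1)$ are defined.

Suppose that they are equal. Each later list has three members whose images are one-bit extensions of the same sequence. Two of these images must coincide. The process therefore reaches length $n$ and finds two elements of $A_{n,k}$ with the same image. This is a contradiction. □

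The regular sequences form an enumerable set closed under taking prefixes, and $\Phi$ is one-to-one on this set. If $v$ is regular, then $v0$ and $v1$ are either both regular or both not regular. In the first case $\Phi$ maps them onto the two one-bit extensions of $\Phi(v)$.

For regular $u$ define

$$L_1(u)=KG(\Phi(u)),\qquad L_2(\Phi(u))=KG(u),$$

and let both functions be infinite elsewhere. They are semicomputable from above. They satisfy (1) by symmetry: at a vertex where $\Phi$ exchanges 0 and 1, replace the prediction $p$ by $1-p$. By (2),

$$|KG(\Phi(u))-KG(u)|=O(K(\Phi)+1)\qquad\text{for regular }u. \tag{14}$$

Together with Lemma 5, this proves (12).

Now take any $y\in A_{n,k}$. Let $u$ be its longest prefix with $KG(u)\le k-c_1\nu$, or the empty sequence if there is none. Then $u$ is regular. If $u=y$, we are done by (14).

Otherwise write $y=uz$. The next prefix of $y$ has complexity greater than $k-c_1\nu$, so Proposition 2 gives $KG(u)\ge k-O(\nu)$. By (3), $u$ has at most $(n+1)^{O(\nu)}$ extensions in $A_{n,k}$. They can be enumerated from $u$, $n$ and $k$, and here $k\le KG(u)+O(\nu)=O(n+\nu)$. Hence $K(z|u)=O(\nu\log n)$.

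Given the program of $\Phi$, we can recover $u$ from $\Phi(u)$ by enumerating the regular sequences. So the remaining part of $\Phi(y)$ has Kolmogorov complexity $O(\nu\log n)$ given $\Phi(u)$. By Proposition 2 and (14),

$$KG(\Phi(y))\le KG(\Phi(u))+O(\nu\log n)\le KG(y)+O(\nu\log n).\qquad\square$$

For example, let $k=\lfloor\sqrt n\rfloor$ and let the loss be symmetric. By Theorem 3, an algorithm of complexity $O(\log n)$ losslessly raises the complexity of most elements of $C_{n,k}$ from $O(\sqrt n)$ to $\Omega(\sqrt n\log n)$. If such an algorithm is lossless on an entire set $A_{n,k'}$ containing $C_{n,k}$, then by Theorem 4 it can add only $O(\log^2n)$.

One case between these two remains open. We do not know $h(A)$ to within $O(1)$ for the set $A$ of sequences with *at most* $k$ changes. Lemma 2 uses the exact value of the excess, so the proof of Theorem 2 does not apply to this set.

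## A Proof of Lemma 4

Take $B=2^{26}$ and $M=2^{8B^4}$. Put

$$u_m=1+\varepsilon^2m,\qquad D_m=\frac{Bu_m^{2/3}}{\varepsilon},\qquad E_m=\frac{u_m+B^4}{32\varepsilon}.$$

Since $u_m+B^4\ge u_m^{2/3}B^{4/3}$, we have $D_m\le E_m$.

The weight will be the minimum of two functions. The first is comparable to the density of the initial tree. The second varies slowly near the boundary $D_m$.

*The first function.* Put

$$\rho=\frac k{n-k}=\frac{1-\varepsilon}{1+\varepsilon},\qquad\gamma=1-\frac\varepsilon2 .$$

Then $\rho\le1-\varepsilon\le\gamma^2$. For an integer $i$, let $g(i)=\rho^{2i}$ if $i\ge0$, and $g(i)=\gamma^i$ if $i\le0$. For $e\equiv m\pmod2$ define

$$V(m,e)=\varepsilon\,2^{-m}\sum_{i=0}^m\binom mi\,g(i-j),\qquad j=\frac{m-e}2 .$$

We prove four properties:

$$V(m-1,e-1)+V(m-1,e+1)=2V(m,e), \tag{A.1}$$

$$V(m-1,e\pm1)\le(1+2\varepsilon)V(m,e), \tag{A.2}$$

$$V(n,n-2k)\le3\cdot2^{-n}\binom nk, \tag{A.3}$$

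$$V(m,e)\ge\varepsilon/M\qquad\text{if }0\le e\le\min\{m,E_m\}. \tag{A.4}$$

Equality (A.1) follows from Pascal's identity. Since $g(i+1)\le g(i)\le\rho^{-2}g(i+1)$, the two terms on its left differ by a factor of at most $\rho^{-2}$. So each is at most $2V(m,e)/(1+\rho^2)$. This gives (A.2), because

$$\frac2{1+\rho^2}=\frac{(1+\varepsilon)^2}{1+\varepsilon^2}\le1+2\varepsilon .$$

Comparison of consecutive terms shows that $\binom ni\rho^i$ is largest at $i=k$. Therefore

$$\sum_i\binom ni g(i-k)\le\binom nk\Big(\sum_{i\ge0}\rho^i+\sum_{i\ge1}(\rho/\gamma)^i\Big)\le\binom nk\Big(\frac1\varepsilon+\frac2\varepsilon\Big),$$

which is (A.3).

To prove (A.4), first suppose that $e\le\varepsilon m/16$. Let $Z$ be a binomial random variable with parameters $m$ and $\gamma/(1+\gamma)$. Its mean is at most $\frac m2(1-\frac\varepsilon4)\le j$. A binomial median lies between the floor and the ceiling of the mean [7], so $\Pr(Z\le j)\ge1/2$.

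Write $\gamma=\exp(-2t)$. Then $\varepsilon/4\le t\le1$ and $\cosh t\ge\exp(t^2/4)$. Keeping only the terms with $i\le j$, we obtain

$$V(m,e)\ge\frac\varepsilon2\Big(\frac{1+\gamma}2\Big)^m\gamma^{-j}=\frac\varepsilon2(\cosh t)^m\exp(-te)\ge\frac\varepsilon2\exp\Big(\frac{t^2m}4-te\Big)\ge\frac\varepsilon2 .$$

Now suppose that $e>\varepsilon m/16$. Then $e\le E_m$ implies $e\le B^4/(8\varepsilon)$.

If $\varepsilon\le1/2$, then $\rho\ge\exp(-3\varepsilon)$. The terms with $i\le m/2$ have $g(i-j)\ge\rho^{\,e}$, and so

$$V(m,e)\ge\frac\varepsilon2\exp(-3B^4/8)\ge\varepsilon/M .$$

If $\varepsilon>1/2$, then $m<16e/\varepsilon<8B^4$. The term $i=j$ alone gives $V(m,e)\ge\varepsilon2^{-m}\ge\varepsilon/M$. This proves (A.4).

*The second function and the weights.* For $e>0$ put $U(m,e)=8D_m^3/e^4$. For an admissible tree define

$$w(T(m,e))=\min\{U(m,e),\ MV(m,e)\}.$$

By (A.1), the sum of $V$ over all trees of $T(n,n-2k)^{(n-m)}$ equals $2^{n-m}V(n,n-2k)$. Hence (A.3) gives the bound on total weight stated in Lemma 4.

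An admissible tree has $e\ge D_m/2$, so $U(m,e)\le128/D_m\le\varepsilon$. By (A.4), admissible trees satisfy

$$w(T(m,e))=U(m,e)\qquad\text{whenever }e\le E_m. \tag{A.5}$$

If an admissible tree is not safe, then $e<D_m\le E_m$, and its weight is $U(m,e)\ge8/D_m$. This is condition (ii) of Lemma 3.

To check condition (i), let $T=T(m,e)$ be safe. There are two cases.

Suppose that $w(T)=U(m,e)$. The children of $T$ weigh at most

$$U(m-1,e\pm1)=w(T)\Big(\frac{u_{m-1}}{u_m}\Big)^2\Big(1\pm\frac1e\Big)^{-4}.$$

Since the excess $e$ is at least 10, the mean of the two numbers $(1\pm1/e)^{-4}$ is at most $1+11/e^2$, and each of them is at most $1+8/e$. Furthermore,

$$\Big(\frac{u_{m-1}}{u_m}\Big)^2\le1-\frac{\varepsilon^2}{u_m},\qquad\frac{11}{e^2}\le\frac{11}{D_m^2}\le\frac{\varepsilon^2}{u_m}.$$

So the weights of the children sum to at most $2w(T)$. Each exceeds $w(T)$ by at most $8w(T)/e\le64/D_m^2$.

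Suppose instead that $w(T)=MV(m,e)<U(m,e)$. Then $e>E_m$ by (A.5). By (A.1), the weights of the children sum to at most $2w(T)$. By (A.2), each exceeds $w(T)$ by at most

$$2\varepsilon w(T)\le2\varepsilon U(m,e)\le16\varepsilon D_m^3/E_m^4 .$$

Thus (i) holds with

$$\delta_m=\frac{64}{D_m^2}+\frac{16\varepsilon D_m^3}{E_m^4}\le\varepsilon^2\Big(\frac{64}{B^2u_m^{4/3}}+\frac{2^{24}B^3}{(u_m+B^4)^2}\Big).$$

The points $u_m$ are spaced $\varepsilon^2$ apart, and the expression in parentheses decreases in $u_m$. Comparison with its integral over $[1,\infty)$ gives

$$\sum_{m\ge1}\delta_m\le\frac{192}{B^2}+\frac{2^{24}}B<\frac12.\qquad\square$$
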